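# Asymptotics for robust wavelet estimation of bounded signals without smoothness or moment conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear estimators of wavelet coefficients need no smoothness, but their root-$n$ rate needs errors with finite variance. The $L_1$-wavelet method needs no moments, but it needs a smooth signal. We show that both requirements can be dropped together. The signal is arbitrary apart from a known bound, and the errors are i.i.d. with an arbitrary unknown law. We estimate each wavelet coefficient of the sampled signal after transforming the data by a convex program. The mean squared error is at most of order $n^{-1}\{1+\mathbb E\min(\epsilon^2,L_n^2)\}$, where $L_n=O(\log n/\log\log n)$ is determined by a logarithmic integral of the error characteristic function. Under regularity conditions on the error density and its characteristic function, and away from the finest resolution levels, this is the exact minimax rate, even if the error law is known. Under these conditions, root-$n$ estimation is possible if and only if the variance or the logarithmic integral is finite. For Cauchy errors the minimax rate is $\sqrt{\log\log n/n}$. When the variance is infinite and $L_n$ diverges, we also obtain a Bahadur representation and, under Feller's tail condition and away from the finest levels, asymptotic normality.

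**MSC:** 62G08; 62G35; 62C20; 60F05

**Keywords:** Robust wavelet estimation; Heavy tails; Logarithmic integral; Minimax rate; Bahadur representation; Asymptotic normality

## 1 Introduction

Suppose that a signal $g$ on $[0,1]$ is observed in the model

$$y_i=g(t_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $0\le t_1<\dots<t_n\le1$ are fixed and the $\epsilon_i$ are independent copies of a variable $\epsilon$ with unknown law $F$. Wavelet methods start by estimating quantities of the form

$$\beta=\beta(w)=\sum_{i=1}^n w_i\,g(t_i),\qquad \sum_{i=1}^n w_i=0. \tag{1.2}$$

We call such a vector $w\neq0$ a contrast. Every wavelet coefficient of the sampled signal has this form.

If $\epsilon$ has finite variance, then $\sum_i w_iy_i$ is unbiased for $\beta$, with variance of order $\|w\|_2^2$, however irregular $g$ is. This fact underlies linear wavelet smoothing [1] and wavelet shrinkage [2]. It is lost under heavy tails. Zhou and Zhu [3] therefore combined the wavelet kernel with least absolute deviations, with the aim of treating heavy tails and nonsmooth signals together. They studied the Bahadur representation, rate of convergence and asymptotic normality of this $L_1$-wavelet estimator for Hölder signals of Sobolev order greater than $1/2$. Other robust wavelet methods are built on local medians [4–7], and their risk bounds also assume smoothness. For example, Brown, Cai and Zhou [6] need Besov parameters with $(2s^2-s/3)/(1+2s)>1/p$, and hence $s>1/6$.

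Medians do need some smoothness. Take Cauchy errors, an equispaced design and the Haar basis. On the left half of $[0,1]$, let $g(t_i)=1$ for every third $i$ and $g(t_i)=0$ otherwise. On the right half, let $g=1/3$. Averages of $g$ over long blocks tend to $1/3$ on both halves. The block medians of the data tend to $1/3$ on the right, but on the left they tend to the root $a_0\approx0.311$ of $2\arctan a=\arctan(1-a)$. Thus the $L_1$ method turns a fine texture into a spurious coarse coefficient.

General robust mean estimators do not resolve the difficulty. With only a moment of order $p\in(1,2)$, their best rate is $n^{-(1-1/p)}$ [8], and that theory requires a mean. The problem is closer to deconvolution. For a known error law, Hall and Lahiri [9] studied the estimation of moments, and the general theory of Donoho and Liu [10] and Polyanskiy and Wu [11] expresses minimax risks of linear functionals through a modulus of continuity. For a partly or wholly unknown law, Meister [12] and Gassiat, Le Corff and Lehéricy [13] used analyticity and polynomial expansions to estimate densities at logarithmic rates. To our knowledge, the rate for (1.2) has not been determined, even for known Cauchy errors.

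In this paper we show that, for a signal with a known bound, the errors can be treated as if they were clipped at a level $L_n=O(\log n/\log\log n)$. We give a formula for $L_n$ and an estimator that attains the corresponding risk for every $F$, without knowing $F$. The risk cannot be improved in the worst case over $F$. It also cannot be improved for any single law in a regular class that contains the symmetric non-Gaussian stable laws and the Student laws. Both lower bounds concern contrasts spread over polynomially many observations. Under further conditions we obtain a Bahadur representation and a studentized normal limit, still with no smoothness of $g$.

Several ideas come from elsewhere. The identity behind the estimator is a dual form of the cross-relation of blind channel identification [14]. The duality between nearly unbiased estimators and least favorable priors follows [11]. The logarithmic integral is classical in weighted approximation and quasi-analyticity [15], and Lemma 4.7 is a variant of Bang's propagation of smallness [16].

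Section 2 constructs the estimator, Sect. 3 states the results, and Sect. 4 contains the proofs.

## 2 Robust wavelet estimation

Let $\phi_{mk}$ and $\psi_{jk}$ be the periodized orthonormal scaling functions and wavelets on $[0,1]$, generated by $\phi$ and $\psi$ with $\int\phi=1$. Let $A_1,\dots,A_n$ be intervals that partition $[0,1]$, with $t_i\in A_i$. The wavelet coefficient of the sampled signal at $(j,k)$ is $\beta(w)$ with

$$w_i=\int_{A_i}\psi_{jk}(s)\,ds. \tag{2.1}$$

With $E_m(t,s)=\sum_k\phi_{mk}(t)\phi_{mk}(s)$, its centered projection at resolution $m$ is

$$g_m(t)=\sum_i g(t_i)\int_{A_i}\{E_m(t,s)-1\}\,ds=\sum_k\beta(w^{mk})\phi_{mk}(t), \tag{2.2}$$

where $w^{mk}_i=\int_{A_i}(\phi_{mk}-2^{-m/2})$. It is therefore enough to treat one contrast. We assume $|g|\le1$; any other known bound reduces to this one by rescaling.

We apply the linear estimator to transformed data $T(y_i)$. Ideally $\mathbb ET(\theta+\epsilon)=\theta$ on the range of $g$, but this cannot be checked, since $F$ is unknown. We can check whether shifting the data by $a$ shifts the averages of the transformed data by $a$. Let $w_i^\pm$ be the positive and negative parts of $w_i$, and put

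$$\hat D(T)=\max_{\pm}\ \sup_{|a|\le1}\Big|\sum_i w_i^\pm\{T(y_i+a)-T(y_i)-a\}\Big|.$$

Lemma 4.1 shows that the population version of $\hat D$ controls the bias for every signal. To control the variance, we use the following norm on the Sobolev space $\mathcal H^2(\mathbb R)$:

$$\|T\|_L^2=\frac1{4L^3}\int_{\mathbb R}(T-L^2T'')^2\,dy .$$

It remains to choose the scale $L$. For a characteristic function $\Psi$ and $0\le K\le\infty$, define the truncated logarithmic integral

$$\Lambda_\Psi(K)=\frac1\pi\int_{\mathbb R}\frac{\min\{K,\ \log(1/|\Psi(\omega)|)\}}{1+\omega^2}\,d\omega .$$

Fix a floor $\ell\in[e,e+\log n]$, and let $L(\Psi)$ be the solution $L\ge\ell$ of

$$L=\ell+\Lambda_\Psi\big(K(L)\big),\qquad K(L)=\frac{\log n}{4\log L}. \tag{2.3}$$

The right side is continuous and nonincreasing in $L$, so the solution exists and is unique. Since $\Lambda_\Psi(K)\le K$, we always have $L(\Psi)\le e+2\log n$.

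Let $\hat\Phi(\omega)=n^{-1}\sum_je^{\mathrm i\omega y_j}$ and $\hat L=L(\hat\Phi)$. For $\lambda\ge1$, our estimator is

$$\hat T=\operatorname*{argmin}_{T\in\mathcal H^2(\mathbb R)}\big\{\hat D(T)+\lambda\|w\|_2\|T\|_{\hat L}^2\big\},\qquad \hat\beta=\hat\beta(w)=\sum_iw_i\hat T(y_i). \tag{2.4}$$

We set $\hat\beta(0)=0$. The objective is continuous and strongly convex, so $\hat T$ exists, is unique and depends continuously on the data. The default choices are $\ell=e$ and $\lambda=1$. A larger $\lambda$ gives simultaneous bounds for many contrasts. A larger $\ell$ is used only for Theorem 3.2.

## 3 Asymptotic properties

Let $\Phi$ be the characteristic function of $\epsilon$. Write $\Omega=\log(1/|\Phi|)$, $\Lambda=\Lambda_\Phi$ and

$$L_n=L(\Phi),\qquad \sigma_n^2=1+\mathbb E\min(\epsilon^2,L_n^2),\qquad U(x)=\mathbb E\,\epsilon^2I\{|\epsilon|\le x\}.$$

Let $q\ge1$ be any number with $\mathbb P(|\epsilon|\le q)\ge3/4$. Each result uses only some of the following assumptions.

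(A1) The errors are i.i.d., and $|g|\le1$.

(A2) The functions $\phi$ and $\psi$ are bounded and compactly supported, and $|A_i|\asymp1/n$ uniformly in $i$.

(A3) $x^2\,\mathbb P(|\epsilon|>x)=O(U(x))$ as $x\to\infty$.

(A4) $F$ has a density $f(y)\asymp\rho(1+|y|)$, where $\rho$ is positive, continuous and regularly varying with index $-1-\alpha$ for some $\alpha>0$.

(A5) Either $\Lambda(\infty)<\infty$, or $\Phi$ has compact support, or $\Phi$ has no zeros and $\Omega$ is regularly varying at infinity.

(A6) $\|w\|_\infty\le n^{-\kappa}\|w\|_2$ for a fixed $\kappa\in(0,1/2]$.

**Remark 3.1** (A1) places no restriction on $F$. (A3) is Feller's condition; it holds in every stable domain of attraction and follows from (A4). Conditions (A4)–(A6) are used only for lower bounds. Under (A2) and $2^j=o(n)$, the weights (2.1) satisfy $\|w\|_2\asymp n^{-1/2}$ and $\|w\|_\infty=O(2^{j/2}/n)$. Hence (A6) holds for large $n$ if $2^j\le n^{1-3\kappa}$.

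**Theorem 3.1** (Rate of convergence) *Suppose that* (A1) *holds. There is a constant $C$, depending only on $q$, such that the following hold for all $n\ge2$ and all contrasts $w$.*

(i) *If $\lambda=1$, then*
$$\mathbb E(\hat\beta-\beta)^2\le C\sigma_n^2\|w\|_2^2 .$$

(ii) *If $\lambda\ge1$, then with probability at least $1-4e^{-\lambda^2}-e^{-\sqrt n/2}$,*
$$|\hat\beta-\beta|\le C\min\big\{\lambda\sigma_n\|w\|_2+\lambda^2L_n\|w\|_\infty,\ \ \lambda L_n\|w\|_2\big\}.$$

**Remark 3.2** For $\ell=e$, equation (2.3) gives $L_n\le e+\log n/(4\log L_n)$. Hence $\sigma_n=O(\log n/\log\log n)$ uniformly in $F$, and wavelet coefficients are estimated at nearly the root-$n$ rate under every error law. The rate is root-$n$ if $\mathbb E\epsilon^2<\infty$ or $\Lambda(\infty)<\infty$. We have not optimized the dependence of $C$ on $q$.

**Corollary 3.1** *Suppose that* (A1) *holds, and take $\lambda=\sqrt{2\log n}$. Each statement below holds with probability $1-O(1/n)$.*

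(i) *Under* (A2) *and $2^m\le n/\log^3n$, the estimator $\hat g_m=\sum_k\hat\beta(w^{mk})\phi_{mk}$ satisfies*
$$\|\hat g_m-g_m\|_\infty\le C\sigma_n\sqrt{2^m\log n/n},$$
*where $C$ depends only on $q$, $\phi$ and the constants in* (A2).

(ii) *Let $w^1,\dots,w^{n-1}$ be orthonormal contrasts. Let $\tilde\beta_j$ be $\hat\beta(w^j)$ soft-thresholded at $\vartheta=C_1\hat L\sqrt{\log n}$, where $C_1=C_1(q)$ is large enough. Then, for all $j$,*
$$|\tilde\beta_j|\le|\beta(w^j)|,\qquad|\tilde\beta_j-\beta(w^j)|\le\min\{|\beta(w^j)|,2\vartheta\}.$$

Part (ii) extends the shrinkage property of [2] to all i.i.d. errors and all signals with $|g|\le1$. In particular, with high probability no spurious coefficient appears.

In the next theorem $F$ is fixed, while $g$, $w$ and $\ell$ may depend on $n$.

**Theorem 3.2** *Suppose that* (A1) *holds, $\mathbb E\epsilon^2=\infty$, $L_n\to\infty$ and $\lambda=1$.*

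(i) (Bahadur representation) *There are nonrandom functions $T_n$ with $|T_n|\le CL_n$ and $|T_n'|\le C$ such that*
$$\hat\beta-\beta=\sum_iw_i\{T_n(\epsilon_i)-\mathbb ET_n(\epsilon)\}+o_p(\sigma_n\|w\|_2).$$

(ii) (Asymptotic normality) *Suppose also that* (A3) *holds and $L_n\|w\|_\infty=o(\|w\|_2)$. Let $\hat s^2$ be the sample variance of $\hat T(y_1),\dots,\hat T(y_n)$. Then $\hat s/\sigma_n$ and $\sigma_n/\hat s$ are $O_p(1)$, and*
$$\frac{\hat\beta-\beta}{\hat s\,\|w\|_2}\xrightarrow{D}N(0,1).$$

**Remark 3.3** If $\Lambda(\infty)=\infty$, then $L_n\to\infty$ follows from (2.3). Otherwise it is ensured by letting $\ell\to\infty$ arbitrarily slowly. The theorem covers the weights $w_i=\int_{A_i}\{E_m(t,s)-1\}\,ds$. Because the statistic is studentized, the restriction to dyadic points in [1, 3] is not needed.

**Remark 3.4** The overall level of a rough signal cannot be estimated, even if the errors have median zero. Indeed, i.i.d. Bernoulli$(1/3)$ signal values with Cauchy errors give the same law of the data as the constant signal $a_0\ne1/3$ of Sect. 1 with another median-zero error law.

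If $F$ is symmetric about zero, Theorems 3.1 and 3.2 extend to every $w\ne0$. Apply (2.4) to the $2n$ points $\pm y_i$ with weights $\pm w_i/2$, keeping $\hat L$ and the penalty unchanged. The proofs apply after grouping each pair into one independent summand, and $\hat T$ and $T_n$ are odd by uniqueness.

To state optimality, let

$$\mathcal R_n(F,w)=\inf_{\tilde\beta}\ \sup_{|g|\le1}\mathbb E(\tilde\beta-\beta)^2,$$

where the estimator $\tilde\beta$ is allowed to depend on $F$.

**Theorem 3.3** (Minimax rate) *Let $\ell=e$, and suppose that* (A1) *and* (A6) *hold.*

(i) *Under* (A4) *and* (A5),
$$\mathcal R_n(F,w)\asymp\sigma_n^2\|w\|_2^2,$$
*with constants depending only on $F$ and $\kappa$. In particular, $\mathcal R_n(F,w)=O(\|w\|_2^2)$ if and only if*
$$\mathbb E\epsilon^2<\infty\qquad\text{or}\qquad\int_{\mathbb R}\frac{\log|\Phi(\omega)|}{1+\omega^2}\,d\omega>-\infty .$$

(ii) *There is an absolute constant $q_0$ such that, for each fixed $q\ge q_0$ and as $n\to\infty$,*
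$$\sup_{F:\ F([-q,q])\ge3/4}\mathcal R_n(F,w)\asymp\Big(\frac{\log n}{\log\log n}\Big)^2\|w\|_2^2 .$$

*The estimator* (2.4) *with $\lambda=1$ attains both rates without knowledge of $F$.*

**Remark 3.5** A symmetric stable law of index $\alpha$ has $\Omega(\omega)=|\omega|^\alpha$. A Student law with $\alpha$ degrees of freedom has $\Phi>0$ and $\Omega(\omega)\sim\sqrt\alpha\,|\omega|$. Solving (2.3) gives the following orders, where $b_n=\log n/\log\log n$.

| Error law | $L_n$ | $\mathcal R_n(F,w)/\lVert w\rVert_2^2$ |
|---|---|---|
| Stable, $0<\alpha<1$ | $1$ | $1$ |
| Cauchy | $\log\log n$ | $\log\log n$ |
| Stable, $1<\alpha<2$ | $b_n^{1-1/\alpha}$ | $b_n^{(\alpha-1)(2-\alpha)/\alpha}$ |
| Student, $0<\alpha<2$ | $\log\log n$ | $(\log\log n)^{2-\alpha}$ |
| Student, $\alpha=2$ | $\log\log n$ | $\log\log\log n$ |

Among these stable laws, the heaviest tails give the best rate. The reason is the smoothness of the density. If $\mathbb ET(\theta+\epsilon)$ is very close to $\theta$ on $[-1,1]$, a very smooth density forces it to stay close to $\theta$ up to distance of order $L_n$. Errors smaller than this cannot be clipped without bias.

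## 4 Technical proofs

We first establish nine lemmas. Throughout, $Z$ is a standard Cauchy variable, $g_i=g(t_i)$ and $h_T(\theta)=\mathbb ET(\theta+\epsilon)$. For a signed measure $\nu$, put $\Phi_\nu(\omega)=\int e^{\mathrm i\omega y}\nu(dy)$. The population version of $\hat D$ is

$$D(T)=\max_\pm\sup_{|a|\le1}\Big|\sum_iw_i^\pm\{h_T(g_i+a)-h_T(g_i)-a\}\Big| .$$

We use the following standard inequalities.

* Let $p$ be a polynomial of degree at most $k$. If $J$ is a measurable subset of an interval $I$, then $\sup_I|p|\le(4|I|/|J|)^k\sup_J|p|$ (Remez). If $J$ is an interval concentric with $I$, the 4 can be replaced by 2 (Chebyshev). See [17]. Complex coefficients are covered by taking real parts of unimodular multiples of $p$.
* If a function of independent variables changes by at most $c_i$ when its $i$th argument changes, it exceeds its mean by more than $(x\sum c_i^2/2)^{1/2}$ with probability at most $e^{-x}$ [18].
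* If independent centered vectors in a separable Hilbert space have norms at most $b$ and total second moment at most $v$, the norm of their sum exceeds $\sqrt{2vx}+bx$ with probability at most $2e^{-x}$ [19].

**Lemma 4.1** *For every bounded continuous $T$, we have $|\sum_iw_ih_T(g_i)-\beta|\le2D(T)$.*

*Proof* Let $W=\sum_iw_i^+=\sum_iw_i^-$ and $H=W^{-1}\sum_{i,j}w_i^+w_j^-h_T(g_i+g_j)$. Summing first over $i$, with $a=g_j$, shows that $H$ is within $D(T)$ of $\sum_iw_i^+h_T(g_i)+\sum_jw_j^-g_j$. Summing first over $j$ shows that $H$ is within $D(T)$ of $\sum_jw_j^-h_T(g_j)+\sum_iw_i^+g_i$. Subtract the two expressions. □

**Lemma 4.2** *Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_L$, and let $\delta_yT=T(y)$ and $\delta_y'T=T'(y)$. Then*

$$\|\nu\|_*^2=2L^2\,\mathbb E\frac{|\Phi_\nu(Z/L)|^2}{1+Z^2},\qquad\|\delta_y\|_*=L,\qquad\|\delta'_y\|_*=1,$$

$$\|\delta_y-\delta_z\|_*\le\min(|y-z|,2L),\qquad\|\delta_y'-\delta_z'\|_*^2\le4\min(1,|y-z|/L).$$

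*Moreover, $\|T\|_{L'}^2\le\max(L/L',L'/L)^3\|T\|_L^2$.*

*Proof* The first formula follows from Plancherel's theorem. It also applies to $\delta_y'$, whose transform is $\mathrm i\omega e^{\mathrm i\omega y}$. Since $\mathbb E(1+Z^2)^{-1}=1/2$, it gives the two norms, and these give the bound for $\delta_y-\delta_z$. Also,
$$\|\delta_y'-\delta_z'\|_*^2\le2\mathbb E|e^{\mathrm iZ(y-z)/L}-1|^2=4(1-e^{-|y-z|/L}).$$
The last claim follows from $4\|T\|_L^2=L^{-3}\int T^2+2L^{-1}\int T'^2+L\int T''^2$. □

**Lemma 4.3** *Let $T\mapsto h_T$ be a linear map from a normed space into $C(I)$, where $I$ is a compact interval. For $M>0$, put*
$$V=\inf_T\Big\{\|T\|+M\sup_{\theta\in I}|h_T(\theta)-\theta|\Big\}.$$
*There is a signed measure $\nu$ on $I$ such that $\int\theta\,d\nu=V$, $\|\nu\|_{TV}\le M$, and $|\int h_T\,d\nu|\le\|T\|$ for all $T$.*

*Proof* The seminorm $N(u)=\inf_T\{\|T\|+M\|h_T-u\|_\infty\}$ satisfies $N(u)\le M\|u\|_\infty$ and $N(h_T)\le\|T\|$. By the Hahn–Banach theorem, some linear functional dominated by $N$ takes the value $V$ at the identity function. Represent it by a measure. □

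**Lemma 4.4** *Let $\Gamma\ge1$ and $k\ge2\pi\Gamma$. If a complex polynomial $p$ of degree at most $k$ satisfies $\mathbb E\min\{k,\log^+|p(Z)|\}\le\Gamma$, then $|p'(0)|\le e^{C\Gamma}$ for an absolute constant $C$.*

*Proof* We first remove the truncation. Put $v=\log^+|p|$ and $B=k/(2\pi\Gamma)\ge1$. The set $S=\{|x|\le B:v(x)>k\}$ satisfies $k|S|/(2\pi B^2)\le\Gamma$, so $|S|\le B$. The Remez inequality with $J=[-B,B]\setminus S$ gives
$$|p(x)|\le\{8e\max(1,|x|/B)\}^k,\qquad x\in\mathbb R .$$
Hence $v(x)\le4\min\{k,v(x)\}+k\log^+(|x|/B)$. Since $\mathbb E\log^+(|Z|/B)\le2/(\pi B)$, we get $\mathbb Ev(Z)\le8\Gamma$.

For $y\ne0$, the Poisson inequality gives
$$\log|p(x+\mathrm iy)|\le\frac1\pi\int\frac{|y|\,v(t)}{(x-t)^2+y^2}\,dt .$$
The integral of this Poisson kernel over $(x,y)\in[-2,2]^2$ is at most $C/(1+t^2)$. By subharmonicity, $\log|p(z)|$ is at most its average over the unit disc centered at $z$. Thus $\log|p(z)|\le C\,\mathbb Ev(Z)$ for $|z|\le1$. Cauchy's estimate completes the proof. □

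The next lemma is the main step toward the upper bounds. It provides a nearly unbiased bounded transformation for every error law.

**Lemma 4.5** *There are $C$ and $n_0$, depending only on $q$, such that for $n\ge n_0$ some $T^*$ satisfies*
$$\|T^*\|_{L_n}\le C,\qquad\sup_{|\theta|\le2}|h_{T^*}(\theta)-\theta|\le C/n .$$

*Proof* Write $L=L_n$. Apply Lemma 4.3 with the norm $\|\cdot\|_L$, $I=[-2,2]$ and $M=n$. It suffices to prove $V\le C$.

Put $u(x)=L\Phi_\nu(x/L)$ and $u_1(x)=|u(x)\Phi(x/L)|$. Then $u'(0)=\mathrm iV$. Since $\|\nu*F\|_*\le1$, Lemma 4.2 gives $\mathbb E\{u_1(Z)^2/(1+Z^2)\}\le1/2$. Therefore
$$\mathbb E\log\{1+u_1(Z)\}\le\mathbb E\log\sqrt{1+Z^2}+\mathbb E\frac{u_1(Z)}{\sqrt{1+Z^2}}\le2. \tag{4.1}$$

Let $k=\lceil\log n/\log L\rceil+1$, and let $p$ be the Taylor polynomial of $u$ at $0$ of degree $k-1$. We have $|u^{(k)}|\le nL(2/L)^k$ and $k!\ge(k/e)^k$. Hence $|u-p|\le nL^{1-k}\le1$ on $|x|\le k/(2e)$. On this interval,
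$$\log^+|p(x)|\le\Omega(x/L)+\log\{1+u_1(x)\}. \tag{4.2}$$

If $|\omega|\le1/q$, then $\operatorname{Re}\Phi(\omega)\ge\frac34\cos1-\frac14>e^{-2}$, so $\Omega(\omega)\le2$. If $|\omega|>1/q$, the density of $Z/L$ at $\omega$ is at most $(1+q^2)/L$ times that of $Z$. Also $k\le4K(L)+2$, so (2.3) gives $\Lambda(k)\le4\Lambda(K(L))+2\le4L$. It follows that
$$\mathbb E\min\{k,\Omega(Z/L)\}\le2+4(1+q^2). \tag{4.3}$$

Finally, $k\,\mathbb P\{|Z|>k/(2e)\}\le4$. With (4.1)–(4.3), this gives
$$\mathbb E\min\{k,\log^+|p(Z)|\}\le\Gamma:=12+4q^2 .$$
Since $L\le e+2\log n$, we have $k\ge2\pi\Gamma$ for $n\ge n_0(q)$. Lemma 4.4 yields $V=|p'(0)|\le e^{C\Gamma}$. □

Although $F$ cannot be separated from a rough signal, the scale $L_n$ can be estimated.

**Lemma 4.6** *Let $\bar\Phi=\mathbb E\hat\Phi$ and $\bar L=L(\bar\Phi)$. Under* (A1),
$$L_n\le\bar L\le L_n+2,\qquad\mathbb E|\hat L-\bar L|\le n^{-1/4},\qquad\mathbb P(|\hat L-\bar L|>2)\le e^{-\sqrt n/2}.$$

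*Proof* The function $L-\ell-\Lambda_\Psi(K(L))$ increases at least as fast as $L$. Hence its root is monotone in $\Lambda_\Psi$ and moves by at most the uniform change of $\Lambda_\Psi$ on $[0,\frac14\log n]$.

We have $\bar\Phi=\Phi\gamma$, where $\gamma(z)=n^{-1}\sum_je^{\mathrm izg_j}$. The function $e^{\mathrm iz}\gamma(z)$ is bounded and analytic in the upper half-plane, and its value at $\mathrm i$ is at least $e^{-2}$. The Poisson inequality gives $\mathbb E\log|\gamma(Z)|\ge-2$. Since $|\gamma|\le1$ on $\mathbb R$, we obtain $\Lambda\le\Lambda_{\bar\Phi}\le\Lambda+2$. This proves the first claim.

The function $x\mapsto\min\{K,\log(1/x)\}$ is $e^K$-Lipschitz on $[0,1]$. Thus
$$|\hat L-\bar L|\le n^{1/4}\Delta,\qquad\Delta=\frac1\pi\int\frac{|\hat\Phi-\bar\Phi|(\omega)}{1+\omega^2}\,d\omega .$$
Here $\mathbb E\Delta\le n^{-1/2}$, and one observation changes $\Delta$ by at most $2/n$. The bounded-difference inequality with $x=\sqrt n/2$ finishes the proof. □

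The remaining lemmas concern the lower bounds.

**Lemma 4.7** *Let $L,B\ge1$, let $k_0\ge1$ and $N\ge4k_0$ be integers, and let $1\le R_1\le\dots\le R_N$. Suppose that a smooth function $r$ satisfies $|r^{(k)}|\le BR_k^k$ on $[-2L,2L]$ for $1\le k\le N$, and $|r|\le(64L)^{-N}$ on $[-1,1]$. Then*
$$|r(\theta)|\le Be^{-k_0}\qquad\text{for }|\theta|\le\min\Big\{L,\ \frac1{300}\sum_{k=4k_0}^N\frac1{R_k}\Big\}.$$

*Proof* Let $k$ range over the powers of 4 in $[k_0,N]$. Put $d_k=\eta k/(32eR_k)$, where $\eta\le1$ is the largest number for which $\sum_kd_k\le L$. Let $x_k=\sum_{k'\ge k}d_{k'}$, an empty sum being zero. Since $\sum_{j=4k_0}^NR_j^{-1}\le3\sum_kk/R_k$, the largest $x_k$ is at least the radius in the statement. We prove by downward induction that $|r|\le Be^{-k}$ on $[-x_k,x_k]$.

Suppose $[x-2d_k,x+2d_k]\subset[-2L,2L]$ and $0<t\le2d_k$. Within distance $t$ of $x$, the Taylor polynomial at $x$ of degree $k-1$ approximates $r$ with error at most $B\{t/(32d_k)\}^k$. Applying the Chebyshev inequality to this polynomial gives
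$$\sup_{|\theta-x|\le2d_k}|r(\theta)|\le(4d_k/t)^k\sup_{|\theta-x|\le t}|r(\theta)|+2B\,8^{-k}. \tag{4.4}$$

If $x_{4k}\le d_k$, which includes the first step, take $x=0$ and $t=\min(1,2d_k)$. The right side of (4.4) is at most $16^{-k}+2B8^{-k}\le Be^{-k}$, and $x_k\le2d_k$.

If $x_{4k}>d_k$, take $x=\pm(x_{4k}-d_k)$ and $t=d_k$. By induction, the right side is at most $4^kBe^{-4k}+2B8^{-k}\le Be^{-k}$. The two intervals extend $[-x_{4k},x_{4k}]$ to $[-x_k,x_k]$. □

**Lemma 4.8** *Let $F$ have a positive density $f$ such that, for all $x$ and $y$,*
$$f(y+x)\le C_0(1+|x|)^bf(y),\qquad(f*f)(y)\le C_0f(y). \tag{4.5}$$

(i) *We have $\mathcal R_n(F,w)\ge c\|w\|_2^2$, where $c>0$ depends only on $C_0$ and $b$.*

(ii) *Suppose also that* (A6) *holds, that $f$ is smooth, and that some $1\le R_1\le R_2\le\cdots$ satisfy*
$$\int(f^{(k)})^2/f\le R_k^{2k},\qquad k\ge1. \tag{4.6}$$
*For each $c_0>0$ there are $c_1\in(0,1]$ and $L_0\ge e$, depending only on $C_0,b,c_0,\kappa$, with the following property. If $L\ge L_0$ and $\sum_{k\le K(L)}R_k^{-1}\ge c_0L$, then*
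$$\mathcal R_n(F,w)\ge c_1U(c_1L)\|w\|_2^2 .$$

*Proof* (i) Let the $g_i$ be independent and uniform on $\{0,1\}$. They remain independent given the data, and by (4.5) their posterior odds are bounded above and below. The Bayes risk is therefore at least $c\sum_iw_i^2$.

(ii) Let $T\in L^2(f)$, with norm $\|T\|$. By the Cauchy–Schwarz inequality, (4.5) and (4.6), for $k\ge0$ (with $R_0=1$),
$$\int|T(y)f^{(k)}(y-\theta)|\,dy\le\{C_0(1+|\theta|)^b\}^{1/2}R_k^k\|T\|. \tag{4.7}$$
By Fubini's theorem, $h_T$ is smooth and (4.7) bounds $|h_T^{(k)}(\theta)|$. Apply Lemma 4.3 to $L^2(f)$ with $I=[-1,1]$ and $M=n^\kappa$.

*Step 1: $(V+1)\|w\|_2\le C\,\mathcal R_n(F,w)^{1/2}$.* By (i) we may assume $V>0$. The measure $\nu_0=\nu-\nu(I)\delta_0$ has mass zero and first moment $V$. It satisfies $\|\nu_0\|_{TV}\le2n^\kappa$ and $\int(\nu_0*f)^2/f\le1$. By (A6),
$$G_0=\frac{|\nu_0|}{\|\nu_0\|_{TV}},\qquad G_i=G_0+\frac{w_i}{2\|w\|_2}\nu_0$$
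are probability measures on $[-1,1]$.

Let $\mathbb E_0$ and $\mathbb E_1$ refer to independent $g_i$ with laws $G_0$ and $G_i$, respectively. Then $\mathbb E_0\beta^2\le\|w\|_2^2$ and $\mathbb E_1\beta=V\|w\|_2/2$. Since $G_0*f\ge f/(2^bC_0)$, the $\chi^2$ divergence of $G_i*f$ from $G_0*f$ is at most $Cw_i^2/\|w\|_2^2$. The likelihood ratio of the whole sample thus has a bounded second moment under $\mathbb E_0$. For any estimator $\tilde\beta$ with maximal risk $\mathcal R$,
$$\tfrac12V\|w\|_2-\sqrt{\mathcal R}\le\mathbb E_1\tilde\beta\le C(\mathbb E_0\tilde\beta^2)^{1/2}\le C(\sqrt{\mathcal R}+\|w\|_2).$$
Together with (i), this proves Step 1.

*Step 2: $U(cL)\le C(V+1)^2$ for some $c\in(0,1]$.* This is trivial if $V\ge L$. Otherwise choose $T$ with $\|T\|\le V+1\le2L$ such that $r(\theta)=h_T(\theta)-\theta$ satisfies $|r|\le2Ln^{-\kappa}$ on $[-1,1]$. By (4.7), the derivative bounds of Lemma 4.7 hold with
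$$B=1+2L\{C_0(1+2L)^b\}^{1/2}.$$

Take $N=\lfloor\kappa K(L)/3\rfloor$ and $k_0=\lceil\log B\rceil=O(\log L)$. The hypothesis implies $c_0L\le K(L)\le\log n$, so $2L\le n^{\kappa/2}$ if $L_0$ is large. Also $(64L)^N\le L^{6N}\le n^{\kappa/2}$. Hence $|r|\le(64L)^{-N}$ on $[-1,1]$. Since $R_k^{-1}$ is nonincreasing and at most 1, for large $L_0$ we have
$$\sum_{k=4k_0}^NR_k^{-1}\ge\frac{N}{K(L)}c_0L-4k_0\ge\frac{\kappa c_0L}{12}.$$
In particular $N\ge4k_0$. Lemma 4.7 gives $|h_T(\theta)-\theta|\le1$ for $|\theta|\le cL$.

Write $U=U(cL)$, and let $\epsilon'$ be an independent copy of $\epsilon$. Conditioning on $\epsilon$ gives the first inequality below, and Cauchy–Schwarz with $f*f\le C_0f$ gives the second:
$$U-\sqrt U\le\mathbb E\big[\epsilon I\{|\epsilon|\le cL\}\,T(\epsilon+\epsilon')\big]\le\sqrt{C_0U}\,\|T\| .$$
Thus $\sqrt U\le1+\sqrt{C_0}(V+1)$. Steps 1 and 2 prove (ii). □

**Lemma 4.9** (i) *If* (4.5) *holds and $\Phi$ vanishes outside $[-Q,Q]$, where $Q\ge1$, then* (4.6) *holds with $R_k=CQ$. Here $C$ depends only on $C_0$ and $b$.*

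(ii) *Assumption* (A4) *implies* (4.5) *and* (A3). *If also* (A5) *holds and $\Lambda(\infty)=\infty$, then $f$ can be taken smooth, and* (4.6) *holds for a nondecreasing sequence $R_k\ge1$ with*
$$\Lambda(K)\le C\Big(1+\sum_{k\le K}R_k^{-1}\Big),\qquad K\ge0. \tag{4.8}$$

*Proof* (i) Let $\zeta$ have a smooth even Fourier transform $\chi$ that equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\zeta_Q(x)=Q\zeta(Qx)$. The derivatives of $\omega^k\chi(\omega)$ up to any fixed order are bounded by $C^k$. Hence $\int|\zeta^{(k)}(x)|(1+|x|)^bdx\le C^k$, and (4.5) gives
$$|(f*\zeta_Q)^{(k)}|\le(CQ)^kf,\qquad Q\ge1,\ k\ge1. \tag{4.9}$$
Under the support condition, $f=f*\zeta_Q$. This proves (i).

(ii) Potter's bounds [20] give the first inequality of (4.5). They also give
$$(f*f)(y)\le2\sup_{|x|\ge|y|/2}f(x)\le Cf(y),$$
and $\int f^{1-\eta}<\infty$ for some $\eta\in(0,1)$. Karamata's theorem gives $\mathbb P(|\epsilon|>x)\le C\,\mathbb P(x/2<|\epsilon|\le x)$ for $x\ge1$, which implies (A3).

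If $\Phi$ has compact support, (4.8) follows from (i) and $\Lambda(K)\le K$. In the remaining case, $\Omega$ is continuous and regularly varying. Its index is at least 1, because $\Lambda(\infty)=\infty$. So there is $\omega_1\ge1$ such that
$$\Omega(\omega')\ge\tfrac12(\omega'/\omega)^{1/2}\,\Omega(\omega),\qquad\omega'\ge\omega\ge\omega_1 .$$
Put $Q_k=\min\{\omega\ge\omega_1:\Omega(\omega)\ge k\}$. Then
$$\Lambda(K)\le C+\sum_{k\le K}\mathbb P(|Z|\ge Q_k)\le C+\sum_{k\le K}Q_k^{-1}.$$
It remains to prove (4.6) with $R_k=CQ_k$.

Fix $k$ and write $Q=Q_k$. Decompose $f=f*\zeta_Q+\sum_{j\ge1}f_j$, where $f_j=f*(\zeta_{2^jQ}-\zeta_{2^{j-1}Q})$. The spectrum of $f_j$ lies in $2^{j-1}Q\le|\omega|\le2^{j+1}Q$, where $\Omega\ge ck2^{j/2}$. Since $|\Phi|^{1/2}$ is integrable, Fourier inversion and (4.9) give
$$|f_j^{(k)}|\le(C2^jQ)^k\min\{f,\ e^{-ck2^{j/2}}\}.$$
Now use $\min(f,a)^2/f\le a^\eta f^{1-\eta}$ and Minkowski's inequality:
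$$\Big(\int\frac{(f^{(k)})^2}f\Big)^{1/2}\le(CQ)^k\Big\{1+\sum_{j\ge1}\big(2^je^{-c'2^{j/2}}\big)^k\Big\}\le(C'Q)^k .\qquad\square$$

We now prove the results of Sect. 3.

*Proof of Theorem 3.1* Put $\tau=\lambda\|w\|_2$. Comparing $\hat T$ with $T=0$ in (2.4) gives $\|\hat T\|_{\hat L}^2\le\|w\|_1/(2\tau)\le\sqrt n$. By Lemma 4.2, $|\hat T|\le\hat Ln^{1/4}$, so we always have
$$|\hat\beta-\beta|\le Cn\|w\|_2. \tag{4.10}$$
We may therefore assume $n\ge n_0$.

From now on, $\|\cdot\|$ is the nonrandom norm $\|\cdot\|_{\bar L}$, and $\|\cdot\|_*$ is its dual. Define
$$\xi_i=\delta_{y_i}-\mathbb E\delta_{y_i},\qquad\xi_i'=\delta'_{y_i}-\mathbb E\delta'_{y_i},$$
$$X=\Big\|\sum_iw_i\xi_i\Big\|_*,\qquad Y_\pm=\Big\|\sum_iw_i^\pm\xi_i'\Big\|_*,\qquad Y=\max(Y_+,Y_-).$$
Lemma 4.2 and $\bar L\le2L_n$ give $\|\xi_i\|_*\le4L_n$ and $\|\xi_i'\|_*\le2$. Comparing with $\delta_{g_i}$ and $\delta'_{g_i}$ gives
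$$\mathbb E\|\xi_i\|_*^2\le16\sigma_n^2,\qquad\mathbb E\|\xi'_i\|_*^2\le4\,\mathbb E\min(1,|\epsilon|/L_n). \tag{4.11}$$

We have $T(y+a)-T(y)=\int_0^aT'(y+u)\,du$, and the norm is translation invariant. Hence, simultaneously for all $T$,
$$|\hat D(T)-D(T)|\le Y\|T\|. \tag{4.12}$$

The function $T^*$ of Lemma 4.5 satisfies $\|T^*\|\le C$ and $D(T^*)\le C\|w\|_1/n\le C\tau$. On the event $\mathcal E=\{|\hat L-\bar L|\le2\}$, the norms $\|\cdot\|$ and $\|\cdot\|_{\hat L}$ are equivalent up to an absolute factor. Comparing $\hat T$ with $T^*$ in (2.4) gives $\hat D(\hat T)+c\tau\|\hat T\|^2\le C(\tau+Y)$. By (4.12),
$$\|\hat T\|^2\le C(1+Y/\tau),\qquad D(\hat T)\le C\tau(1+Y/\tau)^{3/2}. \tag{4.13}$$
Lemma 4.1 holds for every $T$, and so for $\hat T$. Thus, on $\mathcal E$,
$$|\hat\beta-\beta|\le X\|\hat T\|+2D(\hat T)\le CX(1+Y/\tau)^{1/2}+C\tau(1+Y/\tau)^{3/2}. \tag{4.14}$$

For (ii), the bounded-difference inequality gives
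$$\mathbb P\{Y>(2+\sqrt{2x})\|w\|_2\}\le2e^{-x}. \tag{4.15}$$
For $x\ge1$, it also gives $X\le CL_n\sqrt x\|w\|_2$, except with probability $e^{-x}$. The Hilbert space inequality and (4.11) give $X\le C(\sigma_n\sqrt x\|w\|_2+L_nx\|w\|_\infty)$, except with probability $2e^{-x}$. Take $x=\lambda^2$ and use the smaller of the two bounds for $X$. Then (4.14) and Lemma 4.6 prove (ii).

For (i), expand $X^2Y_\pm^2$ as a fourfold sum. Only terms in which every index appears at least twice have nonzero expectation. By (4.11) and $\|\xi_i'\|_*\le2$, we obtain $\mathbb EX^2Y_\pm^2\le C\sigma_n^2\|w\|_2^4$. Also $\mathbb EX^2\le16\sigma_n^2\|w\|_2^2$, and (4.15) bounds all moments of $Y/\tau$. Squaring (4.14) gives the required bound on $\mathcal E$. By (4.10), the complement contributes at most $Cn^2e^{-\sqrt n/2}\|w\|_2^2\le C\|w\|_2^2$. □

*Proof of Corollary 3.1* Apply Theorem 3.1(ii) with a union bound over at most $n$ contrasts.

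For (i), (A2) gives $\|w^{mk}\|_2\le Cn^{-1/2}$ and $\|w^{mk}\|_\infty\le C2^{m/2}/n$. Since $2^mL_n^2\log n\le Cn$, every coefficient has error at most $C\sigma_n\sqrt{\log n/n}$. Now use $\sum_k|\phi_{mk}|\le C2^{m/2}$.

For (ii), we have $L_n\le2\hat L$ on $\mathcal E$. Hence all errors are at most $\vartheta$ if $C_1$ is large. Both inequalities then follow from the definition of soft thresholding. □

*Proof of Theorem 3.2* We keep the preceding notation, now with $\tau=\|w\|_2$. The assumptions imply $\sigma_n\to\infty$.

(i) Put
$$J(T)=D(T)/\tau+\|T\|^2,\qquad\hat J(T)=\hat D(T)/\tau+\|T\|_{\hat L}^2,$$
and let $T_n$ minimize $J$. Then $J(T_n)\le J(T^*)\le C$. By Lemma 4.2, this gives the stated bounds on $T_n$ and $T_n'$.

Since $L_n\to\infty$, (4.11) gives $Y/\tau=o_p(1)$. By (4.12) and Lemmas 4.2 and 4.6, $\hat J-J=o_p(1)$ uniformly on balls of fixed radius. By (4.13), $\|\hat T\|=O_p(1)$. Strong convexity of $J$ and $\hat J(\hat T)\le\hat J(T_n)$ now give
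$$\|\hat T-T_n\|^2\le J(\hat T)-J(T_n)=o_p(1). \tag{4.16}$$
By Lemma 4.1, (4.13) and (4.16),
$$\Big|\hat\beta-\beta-\sum_iw_i\{T_n(y_i)-\mathbb ET_n(y_i)\}\Big|\le X\|\hat T-T_n\|+2D(\hat T)=o_p(\sigma_n\tau)+O_p(\tau).$$
As $|T_n(y_i)-T_n(\epsilon_i)|\le C$, replacing $y_i$ by $\epsilon_i$ changes the centered sum by $O_p(\tau)$. Since $\sigma_n\to\infty$, this proves (i).

(ii) Let $s_n^2=\operatorname{var}T_n(\epsilon)$. The bounds on $T_n$ and $T_n'$ give $s_n\le C\sigma_n$. We prove the reverse bound.

Since $\|w\|_2^2\le\|w\|_1\|w\|_\infty$, we have $D(T_n)\le C\|w\|_2=o(\|w\|_1)$. Taking $a=1$ in the definition of $D$ shows that a convex combination of the numbers $\mathbb E\int_0^1T_n'(y_i+u)\,du$ tends to 1. By Lemma 4.2,
$$|T_n'(y)-T_n'(0)|\le C\min(1,|y|/L_n)^{1/2}.$$
Dominated convergence therefore gives $T_n'(0)\to1$. Hence, for some $c\in(0,1)$ and all large $n$, we have $T_n'\ge1/2$ on $[-cL_n,cL_n]$.

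Let $\epsilon'$ be an independent copy of $\epsilon$. Restricting to the event $\{2q<|\epsilon|\le cL_n,\ |\epsilon'|\le q\}$ gives
$$2s_n^2=\mathbb E\{T_n(\epsilon)-T_n(\epsilon')\}^2\ge\tfrac3{64}\{U(cL_n)-4q^2\}.$$
By (A3), for large $n$,
$$U(cL_n)\ge c'\,\mathbb E\min(\epsilon^2,c^2L_n^2)\ge c''\sigma_n^2. \tag{4.17}$$
Thus $s_n\asymp\sigma_n$. The summands in (i) are bounded by $CL_n\|w\|_\infty=o(s_n\|w\|_2)$. Lindeberg's theorem gives $(\hat\beta-\beta)/(s_n\|w\|_2)\xrightarrow{D}N(0,1)$.

It remains to show that $\hat s/s_n\to1$ in probability. The sample standard deviation is a seminorm that vanishes on constants. We have
$$|(\hat T-T_n)(y_i)-(\hat T-T_n)(0)|\le\|\hat T-T_n\|\min(|y_i|,2\bar L),$$
and the empirical second moment of the right side is $o_p(\sigma_n^2)$. Also $|T_n(y_i)-T_n(\epsilon_i)|\le C=o(\sigma_n)$. Finally, the sample variance of the $T_n(\epsilon_i)$ is $s_n^2+O_p(L_n^2/\sqrt n)$. Hence $\hat s=s_n+o_p(\sigma_n)$. □

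*Proof of Theorem 3.3* The upper bounds follow from Theorem 3.1(i) and Remark 3.2.

(i) If $\Lambda(\infty)<\infty$, then $L_n$ and $\sigma_n$ are bounded, and Lemma 4.8(i) gives the lower bound. The same lemma covers any bounded range of $n$.

If $\Lambda(\infty)=\infty$, then $L_n\to\infty$. By (2.3) and (4.8), $\sum_{k\le K(L_n)}R_k^{-1}\ge c_0L_n$ for some $c_0>0$ and all large $n$. Lemma 4.8(ii) gives $\mathcal R_n(F,w)\ge c_1U(c_1L_n)\|w\|_2^2$. Since (A3) holds, (4.17) gives the lower bound.

Finally, $\sigma_n$ is bounded if $\mathbb E\epsilon^2<\infty$ or $\Lambda(\infty)<\infty$, and tends to infinity otherwise.

(ii) Let $p_a$ be the Cauchy density with scale $a$. Let $f_0$ be the convolution of $p_1$ with the Fejér density $(1-\cos y)/(\pi y^2)$. Then $f_0\asymp p_1$, and the characteristic function of $f_0$ vanishes outside $[-1,1]$. For $S\ge1$, put
$$f(y)=0.9f_0(y)+0.1S^{-1}f_0(y/S).$$
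This density gives mass at least $3/4$ to $[-q_0,q_0]$ for an absolute constant $q_0$, and its characteristic function also vanishes outside $[-1,1]$.

Uniformly in $S$, we have $f\asymp p_1+p_S$ and
$$f*f\le C(p_2+p_{1+S}+p_{2S})\le C'f .$$
Thus (4.5) holds with $b=2$ and an absolute $C_0$. By Lemma 4.9(i), (4.6) holds with $R_k$ equal to an absolute constant.

Take $L=\log n/\log\log n$, so that $K(L)\ge L/4$ for large $n$. Lemma 4.8(ii) then applies, with $c_1$ and $L_0$ independent of $S$. Choose $S=c_1L$. Since
$$U(S)\ge0.1S^2\int_{-1}^1y^2f_0(y)\,dy,$$
we obtain $\mathcal R_n(F,w)\ge cL^2\|w\|_2^2$, as required. □

## References

1. Antoniadis, A., Grégoire, G., McKeague, I.W.: Wavelet methods for curve estimation. J. Am. Stat. Assoc. **89**, 1340–1353 (1994)
2. Donoho, D.L.: De-noising by soft-thresholding. IEEE Trans. Inf. Theory **41**, 613–627 (1995)
3. Zhou, X., Zhu, F.: Asymptotics for $L_1$-wavelet method for nonparametric regression. J. Inequal. Appl. (2020)
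4. Donoho, D.L., Yu, T.P.-Y.: Nonlinear pyramid transforms based on median-interpolation. SIAM J. Math. Anal. **31**, 1030–1061 (2000)
5. Averkamp, R., Houdré, C.: Wavelet thresholding for nonnecessarily Gaussian noise: functionality. Ann. Stat. **33**, 2164–2193 (2005)
6. Brown, L.D., Cai, T.T., Zhou, H.H.: Robust nonparametric estimation via wavelet median regression. Ann. Stat. **36**, 2055–2084 (2008)
7. Cai, T.T., Zhou, H.H.: Asymptotic equivalence and adaptive estimation for robust nonparametric regression. Ann. Stat. **37**, 3204–3235 (2009)
8. Devroye, L., Lerasle, M., Lugosi, G., Oliveira, R.I.: Sub-Gaussian mean estimators. Ann. Stat. **44**, 2695–2725 (2016)
9. Hall, P., Lahiri, S.N.: Estimation of distributions, moments and quantiles in deconvolution problems. Ann. Stat. **36**, 2110–2134 (2008)
10. Donoho, D.L., Liu, R.C.: Geometrizing rates of convergence, II. Ann. Stat. **19**, 633–667 (1991)
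11. Polyanskiy, Y., Wu, Y.: Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616
12. Meister, A.: Deconvolving compactly supported densities. Math. Methods Stat. **16**, 63–76 (2007)
13. Gassiat, É., Le Corff, S., Lehéricy, L.: Deconvolution with unknown noise distribution is possible for multivariate signals. Ann. Stat. **50**, 303–323 (2022)
14. Xu, G., Liu, H., Tong, L., Kailath, T.: A least-squares approach to blind channel identification. IEEE Trans. Signal Process. **43**, 2982–2993 (1995)
15. Koosis, P.: The Logarithmic Integral I. Cambridge University Press, Cambridge (1988)
16. Bang, T.: The theory of metric spaces applied to infinitely differentiable functions. Math. Scand. **1**, 137–152 (1953)
17. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer, New York (1995)
18. McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, pp. 148–188. Cambridge University Press, Cambridge (1989)
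19. Pinelis, I.: Optimum bounds for the distributions of martingales in Banach spaces. Ann. Probab. **22**, 1679–1706 (1994)
20. Bingham, N.H., Goldie, C.M., Teugels, J.L.: Regular Variation. Cambridge University Press, Cambridge (1987)
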